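\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\II}{\mathbb I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Functional deconvolution with Gaussian long-memory noise: the exact range of minimax rates under a given covariance decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax rates under long memory are commonly computed for fractional Gaussian noise and then attributed to any Gaussian noise with the same power-law covariance. We determine when this is justified. For regression and functional deconvolution on an $r$-dimensional grid, under the $L^p$-risk and over Besov balls with integrability index $\tau$, we consider all stationary Gaussian fields with covariance of order $\prod_i(1+|k_i|)^{-\alpha_i}$. Apart from the critical value $\alpha_i=1/2$, we show that their minimax exponents fill exactly an explicit interval. Its lower end is the exponent for fractional noise. Its upper end arises when $1/\tau$ is replaced by $\min\{1/\tau,\alpha_i\}$ in the sparse rate of each direction whose Hurst parameter exceeds $3/4$. Thus the fractional rates hold with no spectral assumption if all Hurst parameters are below $3/4$. Above $3/4$, two fields whose covariances are asymptotically equal, and agree at every lag up to an arbitrarily small relative error, can have polynomially different rates. The proofs use outer functions below the threshold and $\Lambda(p)$ sets above it.\\

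{\bf AMS Subject Classification: 62G05, 62G20, 62G08, 62M15}
\end{abstract}

\section{Introduction.}

Suppose that a function $f$ of $u=(t,x)\in\RR\times\RR^{r-1}$, $r\ge1$, has to be recovered on $U=[0,1]^r$ from the sample
\begin{equation}\label{model}
Y_k=q(u_k)+\xi_k,\quad k\in\{1,\dots,N\}^r,\qquad q(t,x)=\int f(s,x)g(t-s,x)\,ds.
\end{equation}
The kernel $g$ is known, and the design point $u_k$ has coordinates $(k_i-1/2)/N$. The errors have long memory in every direction.

\medskip\noindent
{\bf Assumption A.1.} The field $\{\xi_k:k\in\ZZ^r\}$ is centered, stationary and Gaussian. For some $\alpha_1,\dots,\alpha_r\in(0,1)$ and $c,C>0$, its auto-covariance satisfies
\begin{equation}\label{cov}
c\prod_{i=1}^r(1+|k_i|)^{-\alpha_i}\le\gamma(k)\le C\prod_{i=1}^r(1+|k_i|)^{-\alpha_i},\qquad k\in\ZZ^r.
\end{equation}

\noindent
The Hurst parameters are $H_i=1-\alpha_i/2$. The standard example is the fARIMA field, with spectral density $\prod_i\varphi_{\alpha_i}(\lambda_i)$, where $\varphi_\alpha(\lambda)=|2\sin\pi\lambda|^{\alpha-1}$ on $[-1/2,1/2]$. The covariance $\gamma_\alpha(n)$ of $\varphi_\alpha$ is positive and asymptotic to a multiple of $|n|^{-\alpha}$.

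Hall and Hart (1990) found the optimal rate for a twice differentiable regression function under long memory. The theory for Besov balls was developed by Wang (1996, 1997), Johnstone and Silverman (1997) and Wishart (2013), among others, largely by passing to a continuous model driven by fractional Brownian motion. Benhaddou and Liu (2018) brought this approach to the anisotropic functional deconvolution problem of Benhaddou et al.\ (2013). They obtained $L^p$-rates for a fractional Brownian sheet with noise level
\[
\eps=N^{-|\alpha|/2},\qquad|\alpha|=\alpha_1+\dots+\alpha_r.
\]
They linked these rates to the discrete model by asserting that power-law covariances, through the invariance principle for partial sums, make the two models asymptotically equivalent.

Rigorous links of this kind use more information about the noise. Schmidt-Hieber (2014) proved asymptotic equivalence for exact fractional Gaussian noise in one dimension. The lower bounds of Feng and Beran (2013) assume a power-law spectral density, and those of Benhaddou et al.\ (2014) rest on eigenvalue bounds for the covariance matrix. The covariance and spectral definitions of long memory are known to differ (Gubner (2005)). To our knowledge, it was not known whether the difference can change a minimax rate.

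Our objective is to find all the minimax rates that are compatible with \eqref{cov}. The exponents form an interval $[\rho_-,\rho_+]$, and fractional noise gives the slowest rate $N^{-\rho_-}$. The interval is a single point in the dense zone. It is also a single point, in every zone, when all $H_i<3/4$. When some $H_i>3/4$, it can have positive length, and each of its points is then attained by a field with the covariance asymptotics of the fARIMA field. In particular, the asymptotic equivalence asserted above fails even for Gaussian linear fields.

The reason is as follows. In the sparse zone the least favorable signals are isolated spikes. If the covariance is not square summable, the spectrum can be so thin that sample paths of the noise never look like a spike. The most concentrated signal that the noise can hide is then the covariance function itself, whose tail is only weakly in $L^{1/\alpha}$. If the covariance is square summable, a spike can always be hidden next to a face of the cube.

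Our thin spectra adapt the random Cantor sets of {\L}aba and Wang (2018), who combined the $\Lambda(p)$ sets of Bourgain (1989) with random translations as in {\L}aba and Pramanik (2009). Here the construction must also preserve prescribed covariance asymptotics and yield inequalities on a finite window, up to its edges. The lower bound for $H_i<3/4$ uses outer functions, as in Szeg\H{o}'s prediction theory. The estimator is a minimum distance estimator of the type studied by Nemirovski (2000).

Section 2 defines the estimator, and Section 3 states the lower and upper bounds. Section 4 constructs the noise with thin spectrum. All proofs are collected in Section 5.

\section{Estimation Algorithm.}

Write $e(x)=\exp(2\pi\mathrm ix)$. For vectors, $K^\sigma=\prod_iK_i^{\sigma_i}$ and $Ku=(K_iu_i)_i$. Throughout, $N$ is large and $\delta>0$ is small and fixed. Constants $c,C$ may depend on $\delta$ but not on $N$, and the constants in exponents $O(\delta)$ depend on neither. For a finite sequence we put $\|v\|_p=(N^{-1}\sum_k|v(k)|^p)^{1/p}$.

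\medskip\noindent
{\bf Assumption A.2.} The kernel is a Green's function with integer degree of ill-posedness $\nu\ge0$. That is, on $U$,
\[
f=Lq=\sum_{n=0}^\nu g_n(x)\,\partial_1^nq,
\]
where the $g_n$ are continuous and $g_\nu$ has no zeros.

\medskip\noindent
This covers regression ($\nu=0$), gamma kernels of integer shape, and the kernels $\frac12\exp(-c(x)|t|)$, for which $\nu=2$.

Put $\nu_1=\nu$, $\nu_i=0$ for $i>1$, and $\sigma_i=s_i+\nu_i$. Let $q=\sum_lq_l$, $l\in\{0,1,\dots\}^r$, be the tensor product Littlewood--Paley decomposition on $\RR^r$.

\medskip\noindent
{\bf Assumption A.3.} For some $1\le\tau\le\infty$, $s_i>1/\tau$ and $A>0$, the function $q$ lies in the Besov ball of mixed smoothness
\[
\cQ=\Big\{q:\ \|q\|_B=\sup_l2^{l\cdot\sigma}\|q_l\|_{L^\tau(\RR^r)}\le A\Big\}.
\]

\noindent
Thus $s$ plays the role of the smoothness of $f$. Fix an integer $m>\max_i\sigma_i$. Bernstein's inequalities give $\|\partial^nq_l\|_{p}\le C\|q\|_B\prod_i2^{l_i(n_i-\sigma_i+1/\tau-1/p)}$ for $p\ge\tau$. In particular, $\partial_1^nq$ is bounded by $C\|q\|_B$ and uniformly continuous for $n\le\nu$. They also give, for all $K_i\ge1$,
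\begin{equation}\label{bes}
\|h\|_B\le CK^\sigma\max_{n\in\{0,\dots,m\}^r}K^{-n}\|\partial^nh\|_\tau.
\end{equation}

For an array $z$ on the grid, define
\[
\|z\|_*=\max_R\Big|\sum_{k\in R}z_k\Big|\prod_i|R_i|^{\alpha_i/2-1},
\]
where $R=R_1\times\dots\times R_r$ runs over the lattice rectangles. Let $\cN\ge\|\cdot\|_*$ be a seminorm on arrays, applied to functions through their values on the grid. Choose $\widehat q\in\cQ$ with
\begin{equation}\label{est}
\cN(Y-\widehat q)\le\inf_{q'\in\cQ}\cN(Y-q')+1,\qquad\text{and set }\widehat f=L\widehat q.
\end{equation}
The choice can be made measurably within a countable subset of $\cQ$. The error $h=\widehat q-q$ satisfies
\begin{equation}\label{basic}
\|h\|_B\le2A,\qquad\cN(h)\le2\cN(\xi)+1.
\end{equation}

We analyze $h$ by piecewise polynomials. Let $2^J\le N/m<2^{J+1}$, and divide $[0,1)$ into $2^j$ dyadic cells. On each cell, let $P_jv$ be the least squares polynomial of degree less than $m$. It is fitted to $v$ at the design points of the cell if $j\le J$, and at $m$ equispaced points if $j>J$. Put $D_j=P_j-P_{j-1}$, with $P_{-1}=0$. For a vector $j$, put $D_j=D_{j_1}\otimes\dots\otimes D_{j_r}$.

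Call a linear operator $T$ in one variable \emph{local of level $j$} if it has two properties. First, $Tv(u)$ is a finite combination of values of $v$ within distance $C2^{-j}$ of $u$, with weights of absolute sum at most $C$. Second, if $j\ge1$, then $T$ annihilates polynomials of degree less than $m$. The rescaled least squares problems are uniformly well conditioned, so $D_j$ is local of level $j$.

\begin{lemma}\label{lem:local}
If $T_i$ is local of level $j_i$ and acts on the $i$th variable, then $\|T_1\cdots T_rh\|_\tau\le C2^{-j\cdot\sigma}\|h\|_B$.
\end{lemma}

\section{Convergence rates and asymptotic optimality.}

For $1\le p\le\infty$, define the minimax risk and its exponent by
\[
R_N(\xi)=\inf_{\tilde f}\sup_{q\in\cQ}\EE\|\tilde f-Lq\|_{L^p(U)},\qquad
\rho(\xi)=\liminf_{N\to\infty}\frac{-\ln R_N(\xi)}{\ln N}.
\]
The estimators may use the law of $\xi$. For $\beta\in[0,1/\tau]^r$, denote
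\begin{gather}
d_i(\beta_i)=\min\Big\{\frac{s_i}{\sigma_i+\alpha_i/2},\ \frac{s_i-\beta_i+1/p}{\sigma_i-\beta_i+\alpha_i/2}\Big\},\qquad s_i''=s_i-\Big(\frac1\tau-\frac1p\Big)_+,\label{di}\\
\varrho(\beta)=\min_{1\le i\le r}\min\Big\{\frac{|\alpha|}2\,d_i(\beta_i),\ s_i''\Big\}.\notag
\end{gather}
The two fractions correspond to the dense and sparse cases, and $s_i''$ is the exponent for noiseless samples. Finally, put
\[
\rho_-=\varrho(1/\tau,\dots,1/\tau),\qquad\rho_+=\varrho(\beta^*),\qquad
\beta_i^*=\begin{cases}1/\tau,&\alpha_i>1/2,\\ \min\{1/\tau,\alpha_i\},&\alpha_i\le1/2.\end{cases}
\]

\begin{theorem}\label{th:low}
Let Assumptions A.1--A.3 hold. Then $R_N(\xi)\ge N^{-\rho_+-o(1)}$. If, in addition, $\xi$ has a spectral density that is at least $c\prod_i\varphi_{\alpha_i}(\lambda_i)$, then $R_N(\xi)\ge N^{-\rho_--o(1)}$.
\end{theorem}

The first claim allows a non-separable covariance and a singular spectral measure. Wavelets therefore cannot serve as test functions, and the proof builds its test functions from the spectral measure itself. The upper bounds rest on a deterministic lemma.

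\begin{lemma}\label{lem:det}
Let $\beta\in[0,1/\tau]^r$. Suppose that $\|h\|_B\le Z$, $\|h\|_*\le Z$ and
\begin{equation}\label{hyp}
\|D_jh\|_{p_1}\le Z\prod_i2^{j_i[(\beta_i-1/p_1)_+-\sigma_i]}\qquad\text{for all }j\in\{0,\dots,J\}^r,\ p_1\in[\tau,\infty].
\end{equation}
Then $\max_{n\le\nu}\|\partial_1^nh\|_{L^p(U)}\le CZ(\ln N)^rN^{-\varrho(\beta)}$.
\end{lemma}

\begin{theorem}\label{th:up}
Under Assumptions A.1--A.3, the estimator \eqref{est} with $\cN=\|\cdot\|_*$ has maximal risk at most $C(\ln N)^{r+1}N^{-\rho_-}$.
\end{theorem}

Hence $\rho_-\le\rho(\xi)\le\rho_+$. Our main result is that there is no other constraint.

\begin{theorem}\label{th:main}
Let Assumptions A.2 and A.3 hold. If $\tau<2$, assume that no $\alpha_i$ equals $1/2$. Then
\[
\{\rho(\xi):\ \xi\text{ satisfies Assumption A.1}\}=[\rho_-,\rho_+].
\]
Moreover, for any $\eta>0$, every value in this interval is attained by a field with covariance $\prod_i\gamma^{(i)}(k_i)$, where each $\gamma^{(i)}$ has a spectral density with integrable logarithm and
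\begin{equation}\label{close}
\sup_{n\in\ZZ}\Big|\frac{\gamma^{(i)}(n)}{\gamma_{\alpha_i}(n)}-1\Big|\le\eta,\qquad\lim_{n\to\infty}\frac{\gamma^{(i)}(n)}{\gamma_{\alpha_i}(n)}=1.
\end{equation}
For the two endpoints, the fields can be chosen so that $R_N(\xi)=N^{-\rho_\pm+o(1)}$.
\end{theorem}

\begin{remark}
Under the conditions of Theorem \ref{th:main}, the covariance decay determines the exponent if and only if $\rho_-=\rho_+$. This equality holds when every direction satisfies at least one of
\[
\alpha_i>1/2,\qquad\alpha_i\ge1/\tau,\qquad p\le\tau\,\frac{2\sigma_i+\alpha_i}{2\nu_i+\alpha_i}.
\]
In particular, it holds for H\"older classes ($\tau=\infty$) and for regression with $p\le2$.
\end{remark}

\begin{remark}
Let $r=2$, $\nu=2$, $\alpha=(1/4,1/4)$, $s=(9/8,2)$, $\tau=1$ and $p=8$. Then $\rho_-=1/36$, which is the exponent given by Benhaddou and Liu (2018), whereas $\rho_+=1/12$.
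\end{remark}

\begin{remark}
The fields in Theorem \ref{th:main} are causal moving averages of independent Gaussian variables. By \eqref{close}, their normalized partial sums converge to the same fractional Brownian sheet. If $\rho_-<\rho_+$, the proofs bound the estimation error at the two endpoints in probability as well as in mean. The two experiments are then not asymptotically equivalent, and so they cannot both be equivalent to the sheet model.
\end{remark}

\begin{remark}
We have not determined the factors $N^{o(1)}$. If some $\alpha_i=1/2$ and $\tau<2$, Theorems \ref{th:low} and \ref{th:up} apply, but we do not know whether $\rho_+$ is attained. Unlike Benhaddou and Liu (2018), we take $\nu$ to be an integer and do not assume periodicity. The upper bounds extend to periodic $q$, after multiplication by a cutoff, but Theorem \ref{th:low} is not claimed for that subclass. Its proof for $\alpha_i>1/2$ also uses the fact that the loss is computed up to the boundary of $U$.
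\end{remark}

\section{Long-memory noise with a thin spectrum.}

This section is one-dimensional, with $0<\alpha<1/2$. For a finite set $S\subset\ZZ$, let $\Lambda(S)$ be the best constant in
\[
\Big\|\sum_{a\in S}c_ae(a\,\cdot)\Big\|_{L^{1/\alpha}[0,1]}\le\Lambda(S)\Big(\sum_{a\in S}|c_a|^2\Big)^{1/2}.
\]
It is monotone, subadditive under unions, and invariant under translations and integer dilations. Since $1/\alpha>2$, the theorem of Bourgain (1989) gives, for every large $n$, a set $S\subset\{0,\dots,n-1\}$ with $|S|\ge cn^{2\alpha}$ and $\Lambda(S)\le C$.

Let $E_k$ be the power of two in $[k^{20},2k^{20})$, and fix an integer $b$ with $b>2\alpha(1+b)$. Take Bourgain's set for $n=2^k/E_k^{1+b}$, and form the union of its translates by $0,n,\dots,(E_k^b-1)n$. Multiply the union by $E_k$ and discard surplus points. For large $k$, this gives
\begin{equation}\label{alph}
S_k\subset\{0,\dots,2^k-1\}\cap E_k\ZZ,\qquad|S_k|=\lceil2^{10+2\alpha k}\rceil,\qquad\Lambda(S_k)\le k^C.
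\end{equation}

Put $M_k=2^{k(k+1)/2}$. A \emph{$k$-cell} is an interval $[a/M_k,(a+1)/M_k)$, with label $a\in\ZZ$ and digit $a\bmod2^k$. Each $(k-1)$-cell has $2^k$ children. The $j$th \emph{band} is $[1/M_{j+1},1/M_j)$. Fix an integer $l_0$ with $(1-2\alpha)(l_0-1)\ge12$, and then a large $j_0$.

We start from $\varphi_\alpha$ on $(0,1/2]$ and modify it in steps $k=1,2,\dots$. A band $j\ge j_0$ is processed at the steps $j+l_0\le k\le j^2$. Before its first step, all of its cells are alive. Step $k$ is as follows.
\begin{enumerate}
\item Arrange the live $(k-1)$-cells of the processed bands in groups. In a band processed for the first time, each cell is a group. In the union of the other processed bands, the groups are the maximal runs of adjacent live cells.
\item Choose a shift $z$ for each group. In every cell of the group, keep alive the children with digits in $S_k+z\pmod{2^k}$. Multiply the density by $2^k/|S_k|$ on these children, and by zero on the others.
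\end{enumerate}
A group has at most two cells. Indeed, three consecutive cells contain two adjacent siblings, and these cannot both survive a step. Each band changes finitely often. Let $\tilde\varphi_\alpha$ be the even extension of the final density, and let $\tilde\gamma_\alpha$ be its covariance.

\begin{lemma}\label{lem:cov}
Given $\eta>0$, one can choose $j_0$ and the shifts so that $\tilde\varphi_\alpha$ is integrable, $|\tilde\gamma_\alpha(n)/\gamma_\alpha(n)-1|\le\eta$ for all $n$, and $\tilde\gamma_\alpha(n)/\gamma_\alpha(n)\to1$.
\end{lemma}

Given $N$, define $k$ by $M_k\le N/8<M_{k+1}$, and write $M=M_k$. Then $k^2\asymp\ln N$, so $2^{O(k\ln k)}=N^{o(1)}$. Let $\cA$ be the set of labels of the $k$-cells that are alive after step $k$ in the bands $\sqrt k\le j<k-l_0$. These bands cover an interval of the form $[N^{-1+o(1)},N^{-o(1)})$. Let $V$ be the space of sequences
\begin{equation}\label{V}
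v(t)=\sum_{a\in\cA\cup(-\cA)}p_a(t/M)\,e(at/M),\qquad t=0,\dots,M-1,
\end{equation}
where the $p_a$ are polynomials of degree less than $k^3$.

\begin{lemma}\label{lem:V}
Uniformly in $v\in V$, one has $\|v\|_{1/\alpha}\le N^{o(1)}\|v\|_1$.
\end{lemma}

Fix $\Gamma>0$ and an integer $m_1\ge(\Gamma+2)/\delta$. Let $\nabla_dv(t)=v(t+d)-v(t)$. For a sequence $v$ on an integer interval of length between $N/4$ and $N$, define
\[
\cT(v)=\max_{1\le d\le N^{1-\delta}}\ \max_z\ \min_{v'\in V}\ \max_{0\le t<M}\big|\nabla_d^{m_1}v(z+t)-v'(t)\big|,
\]
where $z$ runs over all positions for which the differences are defined. This is a translation invariant seminorm, and it does not increase under restriction to a subinterval.

\begin{lemma}\label{lem:T}
(i) One has $\|v\|_{1/\alpha}\le N^{2\delta}(\|v\|_1+\cT(v))$.

(ii) Let $X$ be a centered stationary Gaussian sequence whose spectral density is at most $C\tilde\varphi_\alpha(\lambda)\II(|\lambda|\le N^{-\delta})+\varphi'(\lambda)$, where $\varphi'\ge0$ and $\int\varphi'\le CN^{-2\Gamma-2}$. Then $\Pr(\cT(X_1,\dots,X_N)>N^{-\Gamma})\le\exp(-N)$.
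\end{lemma}

\section{Proofs.}

\subsection{Proof of the lower bounds.}

Let $\mu$ be the spectral measure of $\xi$ on $[-1/2,1/2)^r$. For $K\in(0,N/4]^r$, put $v_K=\eps K^{\alpha/2}$. Let $\mu_K$ be the image of $v_K^{-2}\mu$ under $\lambda\mapsto\theta=(N\lambda_i/K_i)_i$.

\begin{lemma}\label{lem:spec}
Under Assumption A.1, the following hold uniformly in $N$ and $K$.

(i) $\mu_K([-1,1]^r)\le C$, and $\mu_K(c_0\le|\theta_i|\le1/2\text{ for all }i)\ge c$ for some $c_0>0$.

(ii) If $\phi$ is smooth and supported in $[-1,1]^r$, then $|\int\phi(\theta)e(\theta\cdot y)\,d\mu_K|\le C_\phi\prod_i(1+|y_i|)^{-\alpha_i}$.
\end{lemma}

\noindent{\bf Proof.} Let $F_n(\lambda)=\prod_i|n_i^{-1}\sum_{k=1}^{n_i}e(k\lambda_i)|^2$. By \eqref{cov}, $\int F_n\,d\mu\asymp n^{-\alpha}$. Since $F_n\ge c$ when all $|\lambda_i|\le1/(2n_i)$, we get $\mu(|\lambda_i|\le x_i\ \forall i)\le Cx^\alpha$.

Next, $F_n\le\prod_i\min\{1,(n_i\lambda_i)^{-2}\}$. A dyadic decomposition shows that the complement of $\{|\lambda_i|\le T/n_i\ \forall i\}$ contributes at most $CT^{-1}n^{-\alpha}$ to $\int F_n\,d\mu$. Taking $T$ large and $n_i=\lceil T/x_i\rceil$ gives $\mu(|\lambda_i|\le x_i\ \forall i)\asymp x^\alpha$ for $x\in(0,1/2]^r$. Removing $r$ thin slabs from such a box proves (i).

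For (ii), put $b_i=N/K_i$ and expand the integrand in a Fourier series in $\lambda$. The integral equals
\[
\prod_ib_i^{\alpha_i-1}\sum_k\gamma(k)\,\widehat\phi\big((k_i/b_i-y_i)_i\big).
\]
The sum of $(1+|k|)^{-\alpha}$ over $nb\le k<(n+1)b$ is at most $Cb^{1-\alpha}(1+|n|)^{-\alpha}$. So the integral is at most $C\prod_i\sum_n(1+|n|)^{-\alpha_i}(1+|n-y_i|)^{-2}$ in modulus, which proves (ii). $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th:low}.}
Fix a smooth even function $0\le\chi\le1$ that equals one for $c_0\le|\theta|\le1/2$ and is supported in $c_0/2\le|\theta|\le1$. For vectors write $\chi(\theta)=\prod_i\chi(\theta_i)$. Fix also $\omega\in C_c^\infty(\RR^r)$ equal to one on $U$, and a nonzero $\psi\ge0$ in $C_c^\infty(0,1)$.

For $w\in L^2(\mu_K)$ supported in $[-1,1]^r$, set
\[
H_w(u)=v_K\int w(\theta)e(\theta\cdot Ku)\,d\mu_K(\theta).
\]
By the Cauchy--Schwarz inequality, $|\sum_kc_kH_w(u_k)|^2\le\|w\|^2\,\mathrm{Var}(\sum_kc_k\xi_k)$ for all real $c_k$. So shifting the noise by the real or the imaginary part of $H_w$ gives a Kullback divergence of at most $\|w\|^2/2$. The two-point method (Tsybakov (2009), Theorem 2.2) yields
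\begin{equation}\label{two}
R_N(\xi)\ge\frac{c\,\|Lh\|_{L^p(U)}}{\max\{\|w\|_{L^2(\mu_K)},\|h\|_B\}}\qquad\text{whenever }h=H_w\text{ on the grid}.
\end{equation}
Fix a direction $i$. We prove the bound for each exponent attached to $i$, up to a factor $N^{O(\delta)}$, and then let $\delta\to0$.

\medskip\noindent\underline{\bf The noiseless case.}
Let $h_0(u)=\psi(Nu_i-1/2)\prod_{l\ne i}\psi(N^\delta u_l)$. If $p\ge\tau$, take $h=h_0$. Otherwise, let $h$ be the sum of the translates of $h_0$ by $0,1/N,\dots,(N-2)/N$ in direction $i$. Then $h$ vanishes on the grid, and the term of order $\nu$ dominates in $Lh$. By \eqref{bes} and \eqref{two} with $w=0$, we get $R_N\ge N^{-s_i''-O(\delta)}$.

In the remaining cases a value $\beta\in[0,1/\tau]$ is specified, and we take
\begin{equation}\label{cal}
K_i=N^\kappa,\qquad\kappa=\frac{|\alpha|/2}{\sigma_i-\beta+\alpha_i/2},\qquad\text{so that}\quad\eps K_i^{\alpha_i/2+\sigma_i-\beta}=1.
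\end{equation}
The required exponent is $\kappa s_i$ in the dense case and $\kappa(s_i-\beta+1/p)$ in the sparse cases. If $\kappa\ge1$, it is at least $s_i''$, and the noiseless case suffices. So we assume $\kappa<1$.

\medskip\noindent\underline{\bf The dense case.}
Let $\beta=0$ and $K_l=N^\delta$ for $l\ne i$. Let $\zeta$ be a smooth centered stationary Gaussian field on $\RR^r$ with covariance $v_K^2\int\chi^2(\theta)e(\theta\cdot Ku)\,d\mu_K$. Gaussian moment and maximal inequalities give $\EE\|\partial^n(\omega\zeta)\|_\tau\le Cv_KK^n\sqrt{\ln N}$. By \eqref{bes} and \eqref{cal}, $\EE\|\omega\zeta\|_B\le N^{C_1\delta}$, with $C_1$ independent of $\delta$.

Let $q,q'$ be independent copies of $N^{-(C_1+1)\delta}\omega\zeta$. The event $\mathcal E=\{q,q'\in\cQ\}$ has probability tending to one. By Lemma \ref{lem:spec}(i), and since $K_1\to\infty$, the standard deviation of $L\zeta(u)$ is of order $v_KK_1^\nu\ge K_i^{-s_i}$, uniformly on $U$. By the Paley--Zygmund inequality, $\|L(q-q')\|_{L^1(U)}\ge K_i^{-s_i}N^{-O(\delta)}$ with probability at least $c$.

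On the grid, the spectral measure of $q'$ is dominated by $\mu$. We can therefore realize $\xi$ as $q'+\xi'$, with $\xi'$ independent of $(q,q')$. Then $Y=q+q'+\xi'$ is symmetric in $q$ and $q'$. Hence the maximal risk of any estimator $\tilde f$ is at least
\[
\EE\big[\|\tilde f-Lq\|_p\,\II(\mathcal E)\big]\ge\tfrac12\,\EE\big[\|L(q-q')\|_1\,\II(\mathcal E)\big]\ge K_i^{-s_i}N^{-O(\delta)}.
\]

\medskip\noindent\underline{\bf The sparse case with $\beta=\min\{1/\tau,\alpha_i\}$.}
Again let $K_l=N^\delta$ for $l\ne i$. Take $w=\chi(\theta)(\mathrm{sign}\,\theta_1)^\nu$ and $h=\omega H_w$. Lemma \ref{lem:spec} gives $\|w\|\le C$ and
\[
|\partial^nH_w(u)|\le Cv_KK^n(1+K_i|u_i|)^{-\alpha_i},\qquad|\partial_1^\nu H_w(0)|\ge cv_KK_1^\nu.
\]
So $\|h\|_B\le Cv_KK^\sigma K_i^{-\beta}\ln N\le N^{O(\delta)}$, while $|Lh|\ge cv_KK_1^\nu$ on $\prod_l[0,c/K_l]$. By \eqref{two},
\begin{equation}\label{sparse}
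R_N\ge K_i^{-(s_i-\beta+1/p)}N^{-O(\delta)}.
\end{equation}

Under the additional hypothesis of the theorem, $\mu_K$ has a density that is at least $c$ on $[-1,1]^r$. Divide $w$ by this density. Then $H_w(u)/v_K$ is a fixed Schwartz function of $Ku$, and the same computation gives \eqref{sparse} with $\beta=1/\tau$. This proves the second claim of the theorem.

\medskip\noindent\underline{\bf The sparse case with $\alpha_i>1/2$ and $\beta=1/\tau$.}
Now take $K_l=N^{-\delta}$ for $l\ne i$. Write $\vartheta=\theta_i$, and let $z$ and $y$ denote the other coordinates of $\theta$ and $u$. Let $n_*=\lceil2/\delta\rceil>\nu$, and let $D$ be the number of monomials $z^n$ of total degree $|n|<n_*$. If $r=1$, then $D=1$ and the averages below have a single term.

\emph{Step 1: marginal densities.} Let $T$ be an integer and $\eta\in(0,1)$, both to be chosen independently of $N$. For $j=(j_l)_{l\ne i}\in\{1,\dots,T\}^{r-1}$, put
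\[
\chi_j(\theta)=\chi(\vartheta)\prod_{l\ne i}\eta^{-\alpha_lj_l}\chi(z_l/\eta^{j_l}).
\]
The $\vartheta$-marginal of $\chi_j\mu_K$ equals that of $\chi\mu_{K'}$, where $K_i'=K_i$ and $K_l'=K_l\eta^{j_l}$. By Lemma \ref{lem:spec}, its mass is at least $c$ and its Fourier transform is bounded by $C(1+|\cdot|)^{-\alpha_i}$. Since $\alpha_i>1/2$, Plancherel's theorem shows that it has a density $\phi_j$ with
\[
\|\phi_j\|_2\le C,\qquad\|\phi_j(\cdot+x)-\phi_j\|_2^2\le C|x|^{2\alpha_i-1}.
\]
For a large constant $C'$ we have $\int\min\{\phi_j,C'\}\ge c-\|\phi_j\|_2^2/C'\ge c/2$. Let $F$ be the average over $j$ of $\min\{\phi_j,1\}$. It is supported in $c_0/2\le|\vartheta|\le1$, and
\begin{equation}\label{F}
0\le F\le1,\qquad\int F\ge8c_1,\qquad\|F(\cdot+x)-F\|_2^2\le C|x|^{2\alpha_i-1}.
\end{equation}
Here $c_1>0$ does not depend on $T$ or $\eta$. Put $E=\{F\ge c_1\}$.

\emph{Step 2: the other variables.} Let $\bar\chi$ be the average of the $\chi_j$. For $|n|,|n'|<n_*$, let $\Phi_{nn'}(\vartheta)$ be the density of the $\vartheta$-marginal of $z^{n+n'}\bar\chi\mu_K$. We claim that, for suitable $T$ and $\eta$, the matrix $\Phi$ is at least $cI$ almost everywhere on $E$.

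Let $P(z)=\sum_np_nz^n$ with $\sum_np_n^2=1$. Call $j$ bad if two of the nonzero numbers $|p_n|\eta^{n\cdot j}$ have a ratio in $(\eta^{1/2},\eta^{-1/2})$. For a given pair $n\ne n'$, this determines the integer $(n-n')\cdot j$. So the proportion of bad $j$ is at most $D^2/T$.

On the support of $\chi_j$ we have $(c_0/2)^{n_*}\le|z^n|\eta^{-n\cdot j}\le1$. Choose $T\ge2D^2/c_1$ and $\eta^{1/2}\le(c_0/2)^{n_*}/(2D)$. If $j$ is not bad, one monomial then dominates the sum of the others, and $|P|\ge c_2$ on the support of $\chi_j$, with $c_2>0$ independent of $P$. Therefore
\[
\sum_{n,n'}p_np_{n'}\Phi_{nn'}\ge c_2^2(F-D^2/T)\ge c_2^2c_1/2\qquad\text{a.e. on }E.
\]
Applying this to a countable dense set of polynomials proves the claim.

Define the multi-index $n^0$ by $y^{n^0}=1$ if $i=1$, and $y^{n^0}=u_1^\nu$ otherwise. For a function $W$ supported in $E$ with $|W|\le C$, set
\[
w(\vartheta,z)=\bar\chi(\theta)W(\vartheta)\sum_n(\Phi(\vartheta)^{-1})_{nn^0}\,z^n.
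\]
Then $\|w\|^2\le C\int|W|^2(\Phi^{-1})_{n^0n^0}\le C$. The $\vartheta$-marginal of $z^nw\mu_K$ is $W\,d\vartheta$ for $n=n^0$, and it vanishes for all other $|n|<n_*$. Expanding $e(N^{-\delta}z\cdot y)$ to order $n_*$ gives
\begin{equation}\label{Hw}
\frac{H_w(u)}{v_K}=\frac{(2\pi\mathrm iN^{-\delta}y)^{n^0}}{n^0!}\int W(\vartheta)e(\vartheta K_iu_i)\,d\vartheta+\mathcal R(u),\qquad|\partial^n\mathcal R|\le CK_i^{n_i}N^{-2},
\end{equation}
on the support of $\omega$, for all $n\in\{0,\dots,m\}^r$.

\emph{Step 3: an interval almost contained in $E$.} Let $\ell=\lceil N^\delta\rceil$. Divide $[-1,1]$ into $2\ell$ intervals $I$ of length $1/\ell$, and let $F_I$ be the mean of $F$ on $I$. By \eqref{F}, a proportion of at least $2c_1$ of them have $F_I\ge2c_1$, and
\[
\sum_I\int_I|F-F_I|^2\le\ell\int_{|x|\le1/\ell}\|F(\cdot+x)-F\|_2^2\,dx\le C\ell^{1-2\alpha_i}.
\]
So for one interval $I$ with $F_I\ge2c_1$, the set $E'=I\setminus E$ has measure at most $C\ell^{-2\alpha_i}$. On this interval, $|\vartheta|\ge c_0/4$.

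\emph{Step 4: an outer function.} Let $\Psi$ be the function in the Hardy space $H^2$ of the upper half-plane whose real part is the Poisson integral of $\II_{E'}$. Put $\mathcal O=\exp(-2\Psi\ln N)$. On the real line, $|\mathcal O|\le1$, and $|\mathcal O|=N^{-2}$ on $E'$. Since $\mathrm{Re}\,\Psi\ge0$, we have $|\mathcal O-1|\le2|\Psi|\ln N$. Hence $\mathcal O-1\in H^2$ and
\begin{equation}\label{O}
\|\mathcal O-1\|_2\le C\ell^{-\alpha_i}\ln N=o(\ell^{-1/2}).
\end{equation}
By the Paley--Wiener theorem, the inverse Fourier transform of $\mathcal O-1$ is supported in $(-\infty,0]$.

Let $\psi_I$ be the function $\psi$ rescaled from $(0,1)$ to $I$, and put $G(t)=\int\psi_I(\vartheta)\mathcal O(\vartheta)e(\vartheta t)\,d\vartheta$. The inverse transform of $\psi_I$ and its derivatives are bounded by $C\ell^{-1}(1+|t|/\ell)^{-3}$. The support property, \eqref{O} and the Cauchy--Schwarz inequality give, for $n\le m$,
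\begin{equation}\label{G}
|G^{(n)}(t)|\le C\ell^{-1}(1+t_+/\ell)^{-2}\quad(t\in\RR),\qquad|G^{(\nu_i)}(0)|\ge c/\ell.
\end{equation}
For the second bound, note that $|\int\vartheta^{\nu_i}\psi_I|\ge c/\ell$, while $\mathcal O-1$ contributes $o(1/\ell)$. It follows that $|G^{(\nu_i)}|\ge c/\ell$ on an interval $[0,c]$.

Take $W=\psi_I\mathcal O\,\II_E$. Since $|\mathcal O|=N^{-2}$ on $E'$, formula \eqref{Hw} remains true with the integral replaced by $G(K_iu_i)$. Let $\omega_1$ be smooth, zero on $(-\infty,-1]$ and one on $[0,\infty)$. Put
\[
h(u)=\omega(u)\,\omega_1(K_iu_i)\,H_w(u).
\]
Then $h=H_w$ on $U$. By \eqref{bes}, \eqref{cal} and \eqref{G}, $\|h\|_B\le C\ell v_KK_i^{\sigma_i-1/\tau}\le C\ell$.

If $i=1$, the leading term of $L$ dominates for $0\le u_1\le c/K_1$. If $i\ne1$, then $|L(u_1^\nu)|\ge c$ for $0\le u_1\le c$. In both cases, $|Lh|\ge v_KK_i^{\nu_i}N^{-O(\delta)}$ on a subset of $U$ of measure $c/K_i$. Now \eqref{two} gives \eqref{sparse} with $\beta=1/\tau$, which completes the proof. $\Box$

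\subsection{Proof of the properties of the thin spectrum.}

\noindent{\bf Proof of Lemma \ref{lem:cov}.}
Let $\Delta_k(n)$ be the change made at step $k$ in the $n$th Fourier coefficient. Fix the earlier shifts, and draw those of step $k$ independently and uniformly. The contributions of the groups to $\Delta_k(n)$ are then independent and centered.

Before the step, the density on the live cells of a processed band $j$ is $\Omega\varphi_\alpha$, where, by \eqref{alph},
\[
\Omega=\prod_{l=j+l_0}^{k-1}\frac{2^l}{|S_l|}\le\Big(\frac{M_{k-1}}{M_{j+l_0-1}}\Big)^{1-2\alpha}2^{-10(k-j-l_0)}.
\]
The band has at most $M_{k-1}/(\Omega M_j)$ live cells. On it, $\varphi_\alpha$ is monotone and at most $CM_{j+1}^{1-\alpha}$. Using both the $L^1$ norm and the total variation of the change, we see that one cell contributes at most
\[
C\,\Omega M_{j+1}^{1-\alpha}M_{k-1}^{-1}\min\{1,M_k/|n|\}.
\]
Apart from the last factor, the sum of the squares of these bounds over the band is at most
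\[
\frac{C\,\Omega M_{j+1}^{2-2\alpha}}{M_jM_{k-1}}\le CM_{k-1}^{-2\alpha}\,2^{2j}\Big(\frac{M_j}{M_{j+l_0-1}}\Big)^{1-2\alpha}2^{-10(k-j)}\le CM_{k-1}^{-2\alpha}2^{-10k},
\]
by the choice of $l_0$. At most $k$ bands are processed, and each group has at most two cells. By Hoeffding's inequality and a union bound over $n$, the shifts can be chosen so that
\[
|\Delta_k(n)|\le C2^{-4k}M_k^{-\alpha}\min\{1,M_k/|n|\}\sqrt{\ln(2+|n|)}\qquad\text{for all }n,
\]
with $C$ independent of $j_0$. Thus $(1+|n|)^\alpha|\Delta_k(n)|$ is at most $Ck2^{-4k}$, and for fixed $k$ it tends to zero as $n\to\infty$.

The mass of band $j$ never exceeds $CM_{j+1}^{1-\alpha}/M_j$, which is summable in $j$. So the densities converge in $L^1$, and $\tilde\gamma_\alpha-\gamma_\alpha=2\,\mathrm{Re}\sum_{k>j_0}\Delta_k$. The uniform bound follows for large $j_0$, and the limit follows by dominated convergence. $\Box$

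\medskip\noindent{\bf Proof of Lemma \ref{lem:V}.}
Put $p_0=1/\alpha$. For a trigonometric polynomial $P$ of degree at most $n$ and any $y$, Bernstein's inequality gives
\begin{equation}\label{MZ}
\frac1n\sum_{t=0}^{n-1}\Big|P\Big(\frac{y+t}n\Big)\Big|^{p_0}\le\int_0^1|P|^{p_0}+\frac{p_0}n\int_0^1|P|^{p_0-1}|P'|\le C\int_0^1|P|^{p_0}.
\end{equation}

We first bound $\Lambda(\cA)$, by a periodic form of the iteration of {\L}aba and Wang (2018). Let $S'=\{na+b:a\in S,\ b\in S(a)\}$, where $S(a)\subset\{0,\dots,n-1\}$. A polynomial with frequencies in $S'$ has the form $P(nx,x)$, where $P(y,x)=\sum_{a\in S}e(ay)P_a(x)$ and $P_a$ has frequencies in $S(a)$. Substitute $x=(y+t)/n$, and apply \eqref{MZ}, the definition of $\Lambda(S)$ and Minkowski's inequality. This gives
\[
\Big(\int_0^1|P(nx,x)|^{p_0}dx\Big)^{1/p_0}\le C\|P\|_{L^{p_0}([0,1]^2)}\le C\Lambda(S)\Big(\sum_a\|P_a\|_{p_0}^2\Big)^{1/2}.
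\]
So $\Lambda(S')\le C\Lambda(S)\max_a\Lambda(S(a))$. A cyclic shift at most doubles $\Lambda(S_l)$. Each of the at most $k$ bands starts with at most $2^{l_0k}$ cells and goes through at most $k$ steps. Hence $\Lambda(\cA\cup(-\cA))\le2^{O(k\ln k)}=N^{o(1)}$.

Let $v$ be as in \eqref{V}, and put $\mathcal S^2=\sum_a\|p_a\|_{L^2[0,1]}^2$. Expand the $p_a$ in orthonormal Legendre polynomials, the $n$th of which is bounded by $\sqrt{2n+1}$. Together with \eqref{MZ}, this gives $\|v\|_{p_0}\le N^{o(1)}\mathcal S$.

Next, distinct elements of $\cA\cup(-\cA)$ differ by at least $E_k$ and by at most $M/2$. Indeed, labels coming from one group are congruent modulo $E_k$, different groups in these bands are separated by a whole $(k-1)$-cell, and $2^k\le a\le M/4$ for $a\in\cA$. By Markov's inequality for polynomials, $p_a\bar p_b$ and its derivative are bounded by $Ck^{12}\|p_a\|_2\|p_b\|_2$. Summation by parts then gives, for $a\ne b$,
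\[
\Big|\frac1M\sum_{t=0}^{M-1}(p_a\bar p_b)(t/M)\,e((a-b)t/M)\Big|\le\frac{Ck^{12}}{|a-b|}\|p_a\|_2\|p_b\|_2.
\]
Since $\sum_{b\ne a}|a-b|^{-1}\le Ck^2/E_k$, these terms add up to $o(\mathcal S^2)$. The diagonal terms are Riemann sums, and they add up to $(1+o(1))\mathcal S^2$. Therefore $\|v\|_{p_0}\le N^{o(1)}\|v\|_2$.

Finally, since $p_0>2$, H\"older's inequality gives $\|v\|_2\le\|v\|_1^\theta\|v\|_{p_0}^{1-\theta}$ for a fixed $\theta>0$. The lemma follows. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{lem:T}.}
(i) Cover the domain of $\nabla_d^{m_1}v$ by $N^{o(1)}$ of its subintervals of length $M$. Lemma \ref{lem:V}, applied on each of them, gives
\[
\|\nabla_d^{m_1}v\|_{1/\alpha}\le N^{o(1)}(\|v\|_1+\cT(v)).
\]
For $t$ in the left half of the domain of $v$, we have $|v(t)|\le|\nabla_d^{m_1}v(t)|+C\sum_{l=1}^{m_1}|v(t+ld)|$. Average over $1\le d\le N^{1-\delta}$. The average of the last sum is at most $CN^\delta\|v\|_1$, for every such $t$. The right half is treated with backward differences, and (i) follows by Minkowski's inequality.

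(ii) Fix $d$ and $z$, and use the spectral representation
\[
\nabla_d^{m_1}X(z+t)=\int e(\lambda t)\,e(\lambda z)(e(\lambda d)-1)^{m_1}\,dZ_X(\lambda).
\]
If $\pm\lambda$ lies in the $k$-cell with label $a\in\cA$, replace $e(\lambda t)$ by $e(\pm at/M)$ times the Taylor polynomial of $e((\lambda\mp a/M)t)$ of degree $k^3-1$. For all other $\lambda$, replace it by zero. The result is a random element of $V$.

On $1/M_{k-l_0}\le|\lambda|\le N^{-\delta}$, the density $\tilde\varphi_\alpha$ vanishes outside these cells. So the error at each $t$ is Gaussian with variance at most
\[
C\Big(\frac{(2\pi)^{k^3}}{(k^3)!}\Big)^2+C\Big(\frac{N^{1-\delta}}{M_{k-l_0}}\Big)^{2m_1}+C\int\varphi'\le CN^{-2\Gamma-2}.
\]
A union bound over the at most $N^3$ triples $(d,z,t)$ completes the proof. $\Box$

\subsection{Proof of the upper bounds.}

We use the following description of the univariate operator $D_j$ for $j\le J$. Let $b=N2^{-j}$, and identify $v$ with its sequence of grid values. On a cell of level $j$, expand $D_jv$ in powers of $2^j(u-u_{k_0})$, where $u_{k_0}$ is the first design point of the parent cell (of $[0,1)$ if $j=0$). Each coefficient has the form
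\begin{equation}\label{filter}
T_wv(k_0)=\sum_kw(k)v(k_0+k).
\end{equation}
The filter $w$ is supported on an interval of at most $2b+1$ points. It consists of at most two polynomial pieces, and its maximum and total variation are at most $C/b$. For $j\ge1$ it annihilates polynomials of degree less than $m$. The filters depend on the cell only through the numbers of design points in it and in its sibling, and through the order of the two. So only a bounded number of filters occur at each level.

\medskip\noindent{\bf Proof of Lemma \ref{lem:local}.}
Let $T$ be local of level $j$, and let $v$ be smooth. For $j\ge1$, Taylor's formula gives $\|Tv\|_\tau\le C2^{-jm}\|v^{(m)}\|_\tau$. For $l\ge j$, let $I$ run over the dyadic intervals of length $2^{-l}$. Then
\[
\|Tv\|_\tau\le C\Big(2^{-j}\sum_I\sup_I|v|^\tau\Big)^{1/\tau}\le C2^{(l-j)/\tau}\big(\|v\|_\tau+2^{-l}\|v'\|_\tau\big).
\]
Apply these bounds to the Littlewood--Paley block $h_l$, one variable at a time. With Bernstein's inequality, they give
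\[
\|T_1\cdots T_rh_l\|_\tau\le C\|h\|_B\,2^{-l\cdot\sigma}\prod_i\min\big\{2^{(l_i-j_i)m},2^{(l_i-j_i)/\tau}\big\}.
\]
Since $1/\tau<\sigma_i<m$, summation over $l$ proves the lemma. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{lem:det}.}
For $n\le\nu$, the function $\partial_1^nh$ is uniformly continuous, so it is the limit of the cellwise derivatives of $(P_j\otimes\dots\otimes P_j)h$. By Markov's inequality for polynomials,
\[
\|\partial_1^nh\|_{L^p(U)}\le C\sum_j2^{j_1\nu}\|D_jh\|_p.
\]
Lemma \ref{lem:local} and the equivalence of norms on polynomials bound each term by $CZ2^{-j\cdot s''}$. So the terms with $\max_ij_i>J$ add up to at most $CZN^{-\min_is_i''}$.

Now let $\max_ij_i\le J$. A filter in \eqref{filter} is a combination of indicators of intervals of length at most $2b+1$, with coefficients of absolute sum at most $C/b$. Hence $\|D_jh\|_\infty\le CZ\eps2^{j\cdot\alpha/2}$.

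Put $\theta=1-\min_id_i(\beta_i)\in(0,1)$, and use $\|D_jh\|_p\le\|D_jh\|_{\theta p}^\theta\|D_jh\|_\infty^{1-\theta}$. With \eqref{hyp} for $p_1=\max\{\theta p,\tau\}$, this gives
\[
2^{j_1\nu}\|D_jh\|_p\le CZ\eps^{1-\theta}\prod_i2^{j_i[(1-\theta)(\nu_i+\alpha_i/2)-\theta s_i+(\theta\beta_i-1/p)_+]}.
\]
By \eqref{di}, the $i$th bracket is nonpositive exactly when $1-\theta\le d_i(\beta_i)$. So each of these $(J+1)^r$ terms is at most $CZ\eps^{1-\theta}$. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th:up}.}
By \eqref{cov}, $\|\xi\|_*$ is the largest modulus of at most $N^{2r}$ centered Gaussian variables with bounded variance. So $\Pr(\|\xi\|_*>\ln N)$ decays faster than any power of $N$. The loss is bounded, so this event is negligible. Outside it, \eqref{basic}, Lemma \ref{lem:local} and the equivalence of norms on polynomials give the hypotheses of Lemma \ref{lem:det}, with $\beta_i=1/\tau$ and $Z=C\ln N$. $\Box$

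\medskip\noindent{\bf Proof of Theorem \ref{th:main}.}
By Theorems \ref{th:low} and \ref{th:up}, all exponents lie in $[\rho_-,\rho_+]$, and the fARIMA field has $R_N=N^{-\rho_-+o(1)}$. So we may assume $\rho_-<\rho_+$. Let $\cI=\{i:\beta_i^*<1/\tau\}$. For $i\in\cI$, we have $\beta_i^*=\alpha_i<1/2$.

For $0\le t\le\infty$, let $\xi^t$ have spectral density $\prod_i\varphi_i^t(\lambda_i)$. Here $\varphi_i^t=\varphi_{\alpha_i}$ for $i\notin\cI$, while for $i\in\cI$,
\[
\varphi_i^t(\lambda)=\tilde\varphi_{\alpha_i}(\lambda)+\eta_t\begin{cases}|2\sin\pi\lambda|^{\alpha_i+t-1},&t<\infty,\\ \exp(-|\sin\pi\lambda|^{-1/2}),&t=\infty.\end{cases}
\]
The added term has an integrable logarithm. Its Fourier coefficients are $O(|n|^{-\alpha_i-t})$, and they decay rapidly if $t=\infty$. Apply Lemma \ref{lem:cov} with $\eta/2$, where $\eta<1$, and take $\eta_t>0$ small. Then every $\xi^t$ satisfies Assumption A.1, and \eqref{close} holds for $t>0$.

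\emph{Step 1: improved integrability.} Fix $\Gamma=1+\sum_i\sigma_i$. For $i\in\cI$, let $\cT_i$ be the maximum, over all grid lines in direction $i$, of the seminorm $\cT$ built for $\alpha_i$. We claim that if $\|h\|_B\le C$ and $\cT_i(h)\le N^{1-\Gamma}$ for all $i\in\cI$, then \eqref{hyp} holds with $\beta=\beta^*$ and $Z=N^{O(\delta)}$.

Consider one variable $i\in\cI$ and a level $3\le j\le J$. For a filter in \eqref{filter}, the sequence $T_wv$ is defined on an interval of length at least $N/2$. Its value at $k_0$ is bounded by its mean modulus plus its variation over $\lfloor b\rfloor$ consecutive positions containing $k_0$. Hence
\[
\|D_jv\|_{1/\alpha_i}\le C\sum_w\|T_wv\|_{1/\alpha_i},
\]
where the sum runs over the filters $w$ of level $j$ and the filters $b\nabla_1w$. All of these have bounded absolute sum. When sequences are read as step functions, they define local operators of level $j$. Also $\cT(T_wv)\le C\cT(v)$. Lemma \ref{lem:T}(i) and the equivalence of norms on polynomials give, for $p_1\ge\tau$,
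\begin{equation}\label{one}
\|D_jv\|_{p_1}\le CN^{2\delta}2^{j(\beta_i^*-1/p_1)_+}\Big(\sum_T\|Tv\|_\tau+\cT(v)\Big),
\end{equation}
with a bounded number of local operators $T$ of level $j$. If $i\notin\cI$ or $j<3$, then \eqref{one} holds with $T=D_j$ and without the term $\cT(v)$.

Apply \eqref{one} in each variable in turn. After each application, Minkowski's inequality moves the new $L^\tau$ norm outside the remaining $L^{p_1}$ norms. All operators involved combine grid values with weights of bounded absolute sum, so applying them in other variables increases $\cT_i$ by at most a constant factor. By Lemma \ref{lem:local},
\[
\|D_jh\|_{p_1}\le CN^{2r\delta}\big(2^{-j\cdot\sigma}+N^{1-\Gamma}\big)\prod_i2^{j_i(\beta_i^*-1/p_1)_+}.
\]
Since $N^{1-\Gamma}\le2^{-j\cdot\sigma}$, the claim follows.

\emph{Step 2: the upper endpoint.} We first remove the high frequencies, where the spectrum is not thin. Let $\ell=\lceil N^{2\delta}\rceil$, and let $\psi\ge0$ be a nonzero function in $C_c^\infty(0,1)$. Define
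\[
Qv(u)=\frac{\sum_k\psi(k/\ell)\,v(u+k/N)}{\sum_k\psi(k/\ell)},\qquad S=\big(I-(I-Q)^m\big)^{\otimes r}.
\]
The operator $S$ combines forward shifts of at most $m\ell$ grid steps, with weights of bounded absolute sum. The transfer function of each factor is $O((\ell|\lambda|)^{-n})$ for every $n$. Moreover, in every $L^p(\RR)$, the norm of $(I-Q)^mv$ is at most $(\ell/N)^m$ times that of $v^{(m)}$. Using this with the exponent $\max\{p,\tau\}$, we obtain for $n\le\nu$
\begin{equation}\label{bias}
\|\partial_1^n(h-Sh)\|_{L^p(U)}\le C\|h\|_B\sum_i\sum_l2^{-l\cdot s''}\min\{1,(2^{l_i}\ell/N)^m\}\le C\|h\|_B\sum_i(\ell/N)^{s_i''}.
\end{equation}

Let $N'=\lceil N/2\rceil$, and let $\cT_i'$ be the seminorm $\cT_i$ for the grid $\{1,\dots,N'\}^r$. Use the estimator \eqref{est} with
\[
\cN(z)=\|z\|_*+(N')^\Gamma\max_{z'}\max_{i\in\cI}\cT_i'(Sz'),
\]
where $z'$ runs over the $2^r$ coordinate reflections of $z$.

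Each line of $S\xi^t$ in a direction $i\in\cI$ has spectral density at most $C\varphi_i^t$. Its spectral mass on $|\lambda|>(N')^{-\delta}$ is smaller than any power of $N$. On $|\lambda|\le(N')^{-\delta}$, the term added to $\tilde\varphi_{\alpha_i}$ has mass $O(N^{-2\Gamma-2})$, provided that $(2\Gamma+2)/\delta\le t\le\infty$. The law of $\xi^t$ is invariant under the reflections. So, for such $t$, Lemma \ref{lem:T}(ii) gives $\cN(\xi^t)\le1+\ln N$ outside an event whose probability decays faster than any power of $N$.

Outside that event, consider $h'(u)=(Sh)(uN'/N)$, where $h=\widehat q-q$. By \eqref{basic}, $h'$ satisfies the hypotheses of Step 1 for the grid of size $N'$, and $\|h'\|_*\le C\ln N$ there. Lemma \ref{lem:det} and \eqref{bias} give
\[
\|Lh\|_{L^p([0,1/2]^r)}\le N^{-\rho_++O(\delta)}.
\]
The reflections give the same bound on the rest of $U$. Thus $R_N(\xi^t)\le N^{-\rho_++O(\delta)}$ for these $t$. Together with Theorem \ref{th:low}, this shows that
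\[
R_N(\xi^\infty)=N^{-\rho_++o(1)}\qquad\text{and}\qquad\lim_{t\to\infty}\rho(\xi^t)=\rho_+.
\]

\emph{Step 3: the intermediate values.} Theorem \ref{th:up} and the second claim of Theorem \ref{th:low} give $\rho(\xi^0)=\rho_-$. It remains to show that $\rho(\xi^t)$ is continuous on every interval $[0,t_0]$.

Let $t,t'\in[0,t_0]$, and let $P$ be a trigonometric polynomial of degree less than $N$. By Bernstein's inequality, $|P|\ge\|P\|_\infty/2$ on an interval of length $c/N$. Hence
\[
\int|P(\lambda)|^2|\lambda|^{\alpha_i+t'-1}d\lambda\ge cN^{-1-t_0}\|P\|_\infty^2.
\]
Put $b=(1+t_0)/\min_i\alpha_i$. The integral of $|P|^2|\lambda|^{\alpha_i+t-1}$ over $|\lambda|<N^{-b}$ is at most $CN^{-1-t_0}\|P\|_\infty^2$. Elsewhere, $|\lambda|^t\le N^{b|t-t'|}|\lambda|^{t'}$. It follows that $\int|P|^2\varphi_i^t\le CN^{b|t-t'|}\int|P|^2\varphi_i^{t'}$. Taking Kronecker products, the covariance matrices on the grid satisfy
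\[
\Sigma_t\le CN^{rb|t-t'|}\,\Sigma_{t'}
\]
in the positive semidefinite order, with $C$ depending on $t$ and $t'$.

If $\Sigma_t\le a^2\Sigma_{t'}$ with $a\ge1$, then $R_N(\xi^t)\le aR_N(\xi^{t'})$. Indeed, add independent Gaussian noise with covariance $a^2\Sigma_{t'}-\Sigma_t$ to the data and divide by $a$. This gives the model with noise $\xi^{t'}$ and signal $q/a\in\cQ$. The randomization is removed by Jensen's inequality. Therefore
\[
|\rho(\xi^t)-\rho(\xi^{t'})|\le rb\,|t-t'|/2,
\]
and every value in $(\rho_-,\rho_+)$ is attained for some $0<t<\infty$. $\Box$

\begin{thebibliography}{99}

\bibitem{bkps} Benhaddou, R., Kulik, R., Pensky, M., Sapatinas, T. (2014). Multichannel deconvolution with long-range dependence: a minimax study. {\it J. Statist. Plann. Inference} {\bf 148}, 1--19.

\bibitem{bl} Benhaddou, R., Liu, Q. (2018). Anisotropic functional deconvolution with long-memory noise: the case of a multi-parameter fractional Wiener sheet. arXiv:1812.07479.

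\bibitem{bpp} Benhaddou, R., Pensky, M., Picard, D. (2013). Anisotropic de-noising in functional deconvolution model with dimension-free convergence rates. {\it Electron. J. Stat.} {\bf 7}, 1686--1715.

\bibitem{bou} Bourgain, J. (1989). Bounded orthogonal systems and the $\Lambda(p)$-set problem. {\it Acta Math.} {\bf 162}, 227--245.

\bibitem{fb} Feng, Y., Beran, J. (2013). Optimal convergence rates in non-parametric regression with fractional time series errors. {\it J. Time Series Anal.} {\bf 34}, 30--39.

\bibitem{gub} Gubner, J. A. (2005). Theorems and fallacies in the theory of long-range-dependent processes. {\it IEEE Trans. Inform. Theory} {\bf 51}, 1234--1239.

\bibitem{hh} Hall, P., Hart, J. D. (1990). Nonparametric regression with long-range dependence. {\it Stochastic Process. Appl.} {\bf 36}, 339--351.

\bibitem{js} Johnstone, I. M., Silverman, B. W. (1997). Wavelet threshold estimators for data with correlated noise. {\it J. Roy. Statist. Soc. B} {\bf 59}, 319--351.

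\bibitem{lp} {\L}aba, I., Pramanik, M. (2009). Arithmetic progressions in sets of fractional dimension. {\it Geom. Funct. Anal.} {\bf 19}, 429--456.

\bibitem{lw} {\L}aba, I., Wang, H. (2018). Decoupling and near-optimal restriction estimates for Cantor sets. {\it Int. Math. Res. Not.} {\bf 2018}, 2944--2966. arXiv:1607.08302.

\bibitem{nem} Nemirovski, A. (2000). Topics in non-parametric statistics. In {\it Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}, Lecture Notes in Math. {\bf 1738}. Springer, Berlin.

\bibitem{sh} Schmidt-Hieber, J. (2014). Asymptotic equivalence for regression under fractional noise. {\it Ann. Statist.} {\bf 42}, 2557--2585.

\bibitem{tsy} Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem{w96} Wang, Y. (1996). Function estimation via wavelet shrinkage for long-memory data. {\it Ann. Statist.} {\bf 24}, 466--484.

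\bibitem{w97} Wang, Y. (1997). Minimax estimation via wavelets for indirect long-memory data. {\it J. Statist. Plann. Inference} {\bf 64}, 45--55.

\bibitem{wis} Wishart, J. R. (2013). Wavelet deconvolution in a periodic setting with long-range dependent errors. {\it J. Statist. Plann. Inference} {\bf 143}, 867--881.

\end{thebibliography}

\end{document}
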